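\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{A Nearly Optimal Sampling Distribution for Exact Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bhojanapalli and Sanghavi showed that a symmetric orthogonal $n\times n\times n$ tensor of rank $r$ can be completed from entries drawn independently, with probabilities computed from the row norms of its factors. In the worst case they need $\widetilde O(n^{1.5}r^{4.5}\kappa^4)$ entries, where $\kappa$ is the condition number. We determine the sample complexity of this model up to a power of $\log r$.\\
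{\em (a) Completion:} there is a distribution, computed from the same row norms, under which $O(nr^2\log^4(2r)\log n)$ independently drawn entries give exact recovery in polynomial time. It works for every tensor whose leverage scores are bounded by the squared row norms. No symmetry, orthogonality, incoherence, conditioning or initial guess is needed.\\
{\em (b) Lower bound:} every non-adaptive scheme that fails with probability at most $1/n$ needs $\Omega(\min\{n^3,nr^2\log n\})$ entries. This holds even for correlated samples and for symmetric orthogonal tensors with $\kappa=1$.\\
For general tensors of order $d$, both results hold with $r^{d-1}$ in place of $r^2$.
\end{abstract}

\section{Introduction}

A low-rank tensor with $n^3$ entries is described by a number of parameters that is linear in $n$. When entries are sampled uniformly, the known polynomial-time completion algorithms for worst-case tensors nevertheless need about $n^{1.5}$ of them, and they need the tensor to be incoherent. It is natural to ask how much a better sampling distribution can gain.

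Bhojanapalli and Sanghavi \cite{BS} studied this question for $\T=\sum_{l=1}^r\sigma_l\,U_l\otimes U_l\otimes U_l$, where $U\in\R^{n\times r}$ has orthonormal columns. In their model a table of probabilities is computed from the row norms $\|U^i\|$, and each entry is then observed independently. Their completion theorem \cite[Theorem 4.1]{BS} states that alternating least squares, started near the true factors, reaches error $\epsilon$ from
\begin{equation}\label{eq:BS}
O\Big(\big(\textstyle\sum_i\|U^i\|^{3/2}\big)^2\,n\,r^3\kappa^4\log^2 n\,\log(\|\T\|_F/\epsilon)\Big)
\end{equation}
entries, where $\kappa=\sigma_{\max}/\sigma_{\min}$. The first factor lies between $r^2$ and $r^{1.5}\sqrt n$, and it is largest when the row norms are equal.\\

\noindent{\bf Our contributions:} We keep this model and change the distribution and the algorithm.
\begin{itemize}
\item {\it Exact completion:} Theorem~\ref{thm:main} replaces \eqref{eq:BS} by
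\[
O\big(nr^2\log^4(2r)\log n\big).
\]
Up to a constant, this is smaller for all values of the parameters. For equal row norms it saves a factor of about $\sqrt n\,r^{2.5}\kappa^4$. The theorem covers all tensors of low multilinear rank, of any order, and the algorithm consists of matrix nuclear norm minimization and linear algebra.

\item {\it A lower bound for all non-adaptive schemes:} Theorem~\ref{thm:lower} shows that no other distribution, with or without independence, can improve our bound by more than a factor $O(\log^4(2r))$. In particular the right dependence on the rank is $r^2$, although an orthogonal tensor has only $O(nr)$ parameters.
\end{itemize}

The main new tool is Lemma~\ref{lem:graph}. It gives a single set of $O(nr\log^3(2r))$ positions that carries its proportional share, up to a constant, of the squared Frobenius norm of {\em every} $n\times n$ matrix with leverage scores at most $r/n$. The earlier statements of this kind that we know need order $nr^2$ positions.

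Section~\ref{sec:background} reviews earlier work. Section~\ref{sec:completion} gives the distribution and the recovery theorem, and Section~\ref{sec:lower} gives the lower bound. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

\noindent{\bf Uniform Sampling:} Polynomial-time exact completion from $\widetilde O(n^{1.5})$ uniform entries is known under various incoherence assumptions \cite{JO,PS,XY,LM}. Barak and Moitra \cite{BM} give evidence that the exponent cannot be lowered in the presence of noise. Nearly linear sample sizes are known for estimators that are not known to be efficient \cite{GPY,HZ}, and for identifiability of generic tensors \cite{HT}. Krishnamurthy and Singh \cite{KS} proved a lower bound of order $nr^{d-1}\log n$ for uniform sampling. Their argument does not cover designed distributions.\\

\noindent{\bf Independent Non-uniform Sampling:} After \cite{BS}, the closest result is the non-adaptive Tensor Deli algorithm of Haselby, Iwen, Karnik and Wang \cite[Theorem 2]{HIKW}; see also \cite{SRT}. It samples $s$ fixed slices densely and completes them as matrices. It uses $O(s\mu nr\log^2n+\mu^2nr^2\log n)$ entries for CP rank $r$ and coherence $\mu$. It assumes that two factor matrices have full column rank, and that every $s\times r$ submatrix of the third has Kruskal rank at least two. Generic factors allow $s=2$. But for $r\ge2$ orthogonal factors with disjoint supports the assumption forces $s>n/2$, and the bound is quadratic in $n$. We also reduce to matrix completion, but we need no condition of this type.\\

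\noindent{\bf Correlated and Adaptive Sampling:} The wedge sampling of Luo, Ma, Stephan and Zhu \cite{LMSZ} draws entries in pairs. For fixed rank, incoherence and condition number, it recovers symmetric third-order tensors exactly from $\widetilde O(n)$ entries. Its initialization takes order $\kappa^4\mu_1\mu_2nr^2\log n$ pairs, where $\mu_1,\mu_2$ are the coherences of an unfolding, and $\mu_2$ can equal $r$ even for equal row norms. Cross and CUR methods \cite{CC,Zh,CHHN} observe complete fibers. They need either a rank condition on the chosen fibers or a random choice of whole fibers, which makes the entries dependent. The last step of our algorithm is their reconstruction. Adaptive schemes \cite{KS,HIKW} use observed values to choose later positions, and our lower bound does not apply to them.\\

\noindent{\bf Matrix Completion:} Leverage score sampling for matrices was analyzed in \cite{CBSW}, and sampling inside selected rows and columns in \cite{CHLN}. We use the nuclear norm guarantee of Ding and Chen \cite{DC} as a black box. Norm preservation for all incoherent matrices at once is known from order $nr^2\log n$ random positions \cite{JMD}. Bhojanapalli and Jain \cite{BJ} used expanders of degree of order $r^2$ for matrix completion.\\

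\noindent{\bf Notation:} $U^i$ and $U_l$ are the rows and columns of a matrix $U$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The order $d\ge3$ is fixed and $n\ge d$. The constants $c,C$ are absolute, $c_d,C_d$ depend only on $d$, and all four may vary between occurrences.

The mode-$t$ unfolding of $\T\in(\R^n)^{\otimes d}$ is the $n\times n^{d-1}$ matrix whose columns are the mode-$t$ fibers. Its column space is $V_t(\T)$, and $\T\in V_1(\T)\otimes\dots\otimes V_d(\T)$. The leverage scores of a subspace $V$ are the numbers $\|P_Ve_i\|^2$, where $P_V$ is the orthogonal projection. For $\ell\in[0,1]^n$ put $r=\sum_i\ell_i$ and
\[
\cC_d(\ell)=\big\{\T:\ \|P_{V_t(\T)}e_i\|^2\le\ell_i\ \text{ for all } t\in[d],\ i\in[n]\big\}.
\]
We assume $r\ge1$, since otherwise this class is $\{0\}$. The tensors of \cite{BS} lie in $\cC_3(\ell)$ with $\ell_i=\|U^i\|^2$, and then $r$ is their rank. Every tensor of multilinear rank $(r_1,\dots,r_d)$ lies in some $\cC_d(\ell)$ with $r\le r_1+\dots+r_d$.

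A subspace is {\em $\lambda$-flat} if its leverage scores are at most $\lambda$. Equivalently, each of its vectors satisfies $x_a^2\le\lambda\|x\|^2$ for all $a$, so the property passes to subspaces. A matrix $M$ is $\lambda$-flat if its column space $V$ and row space $W$ are. In that case $M=P_VMP_W$ gives
\begin{equation}\label{eq:entry}
|M_{jk}|\le\lambda\|M\|\qquad\text{for all } j,k.
\end{equation}

\section{Exact Tensor Completion}\label{sec:completion}

The plan is to put all of the probability on a fixed sparse family of fibers, and to sample sparsely inside each of them. Throughout this section
\[
\lambda=r/n,\qquad N=2n.
\]
Call $G\subseteq[N]^k$ {\em universal} if, for all $\lambda$-flat subspaces $W_1,\dots,W_k\subseteq\R^N$, restriction to the positions in $G$ is injective on $W_1\otimes\dots\otimes W_k$ and its image is a $\lambda$-flat subspace of $\R^G$.

\begin{lemma}\label{lem:universal}
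There is a universal set $G\subseteq[N]^{d-1}$ with
\[
|G|\le C_d\,n\,\big(r\log^3(2r)\big)^{d-2}.
\]
Given only $n,r,d$, a randomized polynomial-time procedure finds one with probability at least $1-n^{-10}$.
\end{lemma}

Fix such a set $G$ once and for all.\\

\noindent{\bf Sampling:} We first equalize the leverage scores by the standard device of splitting coordinates. Choose positive integers $m_i\ge\ell_i/\lambda$ with $\sum_im_i=N$. This is possible because $\sum_i(1+\lfloor\ell_i/\lambda\rfloor)\le2n$. Let $\phi:[N]\to[n]$ take the value $i$ exactly $m_i$ times, and define the lifted tensor $\cS\in(\R^N)^{\otimes d}$ by
\begin{equation}\label{eq:lift}
\cS_{a_1\dots a_d}=\frac{\T_{\phi(a_1)\dots\phi(a_d)}}{\sqrt{m_{\phi(a_1)}\cdots m_{\phi(a_d)}}}.
\end{equation}
Let $Y_t\in\R^{[N]\times G}$ consist of the columns indexed by $G$ of the mode-$t$ unfolding of $\cS$. By \eqref{eq:lift}, each entry of $Y_t$ is a known multiple of the entry of $\T$ at a known position. For $e\in[n]^d$, let $c_e$ be the number of entries of $Y_1,\dots,Y_d$ that come from position $e$. The sampling probabilities are
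\begin{equation}\label{eq:dist}
\widehat p_e=\min\{1,\,p\,c_e\},\qquad\text{where}\quad p=\min\{1,\ C_d\,\lambda\log(2r)\log n\}
\end{equation}
and $C_d$ is sufficiently large. They depend on the tensor only through $\ell$.\\

\noindent{\bf Algorithm:} \{{\it Input:} $\ell$, $G$ and the entries of $\T$ on a set $\Omega$; {\it Output:} a tensor $\widehat\T$.\}
\begin{enumerate}
\item For each $t\in[d]$, let $\widehat Y_t$ minimize the nuclear norm among matrices that agree with $Y_t$ on all entries that come from $\Omega$. Let $\widehat W_t$ be its column space.
\item For each $a\in[N]$, find the element of $\widehat W_2\otimes\dots\otimes\widehat W_d$ whose restriction to $G$ is row $a$ of $\widehat Y_1$. Make it the slice of $\widehat\cS$ with first index $a$.
\item Read $\widehat\T$ from $\widehat\cS$ using \eqref{eq:lift}.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\ell\in[0,1]^n$ and $r=\sum_i\ell_i\ge1$. The probabilities \eqref{eq:dist} satisfy
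\[
\sum_{e\in[n]^d}\widehat p_e\ \le\ C_d\,n\,r^{d-1}\log^{3d-5}(2r)\,\log n .
\]
Let $\T$ be any tensor in $\cC_d(\ell)$, and let $\Omega$ contain each position $e$ independently with probability at least $\widehat p_e$. Then $\widehat\T=\T$ with probability at least $1-n^{-10}$.
\end{theorem}

\noindent{\bf Remarks:}\\

\noindent{\bf 1.} For $d=3$ the expected sample size under \eqref{eq:dist} is $O(nr^2\log^4(2r)\log n)$. It depends on neither $\kappa$ nor a target accuracy. Upper bounds on the leverage scores are enough. For a $\mu$-incoherent tensor with multilinear ranks at most $r_0$, one can take $\ell_i=\min\{1,\mu r_0/n\}$ and use no other information.\\

\noindent{\bf 2.} The probability in the theorem is over $\Omega$ alone. The tensor may be chosen with full knowledge of $G$ and of the table $\widehat p$, as in \cite{BS}.\\

\noindent{\bf 3.} One factor $\log(2r)$ comes from the matrix theorem of \cite{DC}. The recent preprints \cite{Ha,Yan} remove that factor from the matrix theorem, and any such improvement carries over to the rate $p$. Our proof does not use them.\\

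\noindent{\bf 4.} The distribution is far from uniform even when all $\ell_i$ are equal. So the theorem does not conflict with the conjectured barrier at $n^{1.5}$ for uniform sampling.\\

\noindent{\bf Computation complexity:} The algorithm solves $d$ semidefinite programs and $N$ linear systems, all of polynomial size. As is usual for exact recovery by convex programming, the theorem refers to the exact minimizers. The gain over \cite{BS} is in samples and generality. We do not match the running time of alternating least squares.

\subsection{Discussion}

With equal row norms, the distribution of \cite{BS} is uniform. A nearly linear number of uniform samples leaves almost every fiber empty. Distribution \eqref{eq:dist} instead places about $r\log(2r)\log n$ samples in each fiber that it uses, which is enough for matrix completion.

The difficulty is that the fibers are fixed before the tensor is. A universal set deals with this in two ways. Injectivity ensures that the chosen fibers determine the tensor, and flatness of the image ensures that the matrices $Y_t$ can be completed. For $d=3$ an eigenvalue condition like that of \cite{BJ} gives a universal set that can be verified efficiently.

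\begin{claim}
Let $G\subseteq[N]^2$ be a $D$-regular bipartite graph with $D\ge4r$, whose biadjacency matrix $A$ has second singular value at most $D/(4r)$. Then $G$ is universal.
\end{claim}

\begin{proof}
Let $M=V\Sigma W^T$ be a compact singular value decomposition of a $\lambda$-flat matrix. The entrywise square $M\circ M$ equals $XZ^T$, where $X^j=(V^j\Sigma)\otimes V^j$ and $Z^k=W^k\otimes(W^k\Sigma)$. Hence $\|M\circ M\|_*\le\|X\|_F\|Z\|_F\le\lambda\|M\|_F^2$, and
\[
\sum_{(j,k)\in G}M_{jk}^2=\langle A,M\circ M\rangle\ge\Big(\frac DN-\frac{D\lambda}{4r}\Big)\|M\|_F^2=\frac{D}{4n}\|M\|_F^2\ge\lambda\|M\|_F^2 .
\]
Now apply Lemma~\ref{lem:extend} to the universal set $[N]$.
\end{proof}

For $D\le N/2$ the second singular value is at least $\sqrt{D/2}$. So this criterion needs $D\ge8r^2$, and it leads to more than $nr^3$ samples. Reaching $nr^2$ requires degree nearly linear in $r$, which is what Lemma~\ref{lem:graph} provides.

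\section{A Lower Bound for Non-adaptive Sampling}\label{sec:lower}

A {\em non-adaptive scheme} consists of a random set $\Omega\subseteq[n]^d$ and a decoder that sees $\Omega$ and the entries on it. The law of $\Omega$ is arbitrary, but it is the same for all tensors in the class considered. The decoder may be randomized and computationally unbounded.

\begin{theorem}\label{thm:lower}
Let $r$ divide $n$, with $16d^2\le r\le n/2$, and let $1/n\le\delta\le1/8$. Consider the tensors $\sum_{l=1}^rU^{(1)}_l\otimes\dots\otimes U^{(d)}_l$ in which each $U^{(t)}\in\R^{n\times r}$ has orthonormal columns and all squared row norms equal to $r/n$. If a non-adaptive scheme recovers each of them with probability at least $1-\delta$, then
\[
\E|\Omega|\ge c_d\min\{n^d,\ nr^{d-1}\log(1/\delta)\}.
\]
For $d=3$ this holds even if the scheme only recovers those with $U^{(1)}=U^{(2)}=U^{(3)}$.
\end{theorem}

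\noindent{\bf Remarks:}\\

\noindent{\bf 1.} These tensors all have the same row norms, so knowing the row norms exactly does not help. Taking $\delta=1/n$ shows that Theorem~\ref{thm:main} is optimal up to a factor $C_d\log^{3d-5}(2r)$. If $r$ does not divide $n$, use only the first $r\lfloor n/r\rfloor$ coordinates.\\

\noindent{\bf 2.} For $\delta\le1/r$ the lower bound is attained, up to a constant, by the known method of sampling whole fibers (compare \cite{CHHN}). Keep each $f\in[n]^{d-1}$ with probability $\min\{1,C_d\log(2r/\delta)\prod_u\ell_{f_u}\}$, and observe the $d$ fibers that it indexes. The matrix Chernoff bound \cite{Tr} gives the injectivity needed in Lemma~\ref{lem:rebuild}. We leave open whether the remaining power of $\log(2r)$ can be removed with {\em independent} entries and a polynomial-time decoder.

\subsection{Discussion}

One might hope to use fewer entries when the bounds $\ell_i$ are very uneven. For the class $\cC_3(\ell)$ this can save at most logarithmic factors.

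\begin{claim}
Let $\ell\in(0,1]^n$ be arbitrary, with $r=\sum_i\ell_i\ge6$. If a non-adaptive scheme recovers each symmetric orthogonal tensor in $\cC_3(\ell)$ with probability at least $3/4$, then $\E|\Omega|\ge cnr^2$.
\end{claim}

\begin{proof}
For orthonormal vectors $a,b$ consider the symmetric orthogonal tensor
\begin{equation}\label{eq:gadget}
\Big(\frac{a+b}{\sqrt2}\Big)^{\otimes3}+\Big(\frac{a-b}{\sqrt2}\Big)^{\otimes3}
=\frac{a^{\otimes3}+a\otimes b\otimes b+b\otimes a\otimes b+b\otimes b\otimes a}{\sqrt2}.
\end{equation}
Suppose that $a$ has support $A$ and $b$ has support $B\cup\{i\}$, where $A,B,\{i\}$ are disjoint and nonempty. Negating $b_i$ changes \eqref{eq:gadget} exactly at the permutations of the positions in $\{i\}\times A\times B$.

Greedily choose $g=\lfloor r/2\rfloor\ge3$ disjoint subsets of $[n]$, each of $\ell$-mass in $[1,2)$. Fix $i$ and two different chosen sets $A,B$ that do not contain $i$. Let $a$ and $b^0$ be the unit vectors proportional to $(\sqrt{\ell_j})_j$ on $A$ and on $B$, and put $b=\sqrt{1-\ell_i/2}\,b^0\pm\sqrt{\ell_i/2}\,e_i$. For both signs the leverage scores of \eqref{eq:gadget} are $a_j^2+b_j^2\le\ell_j$.

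To tell the two signs apart, the closure of $\Omega$ under permutations must meet $\{i\}\times A\times B$ with probability at least $1/2$. These boxes are disjoint, so $6\,\E|\Omega|\ge n(g-1)(g-2)/2$.
\end{proof}

\appendix

\section{Concentration and matrix completion results}

We use three known results. The first is Bernstein's inequality for sub-exponential variables, applied to products of Gaussians \cite[Lemma 2.7.7 and Theorem 2.8.2]{Ve}.

\begin{lemma}\label{lem:bernstein}
Let $(x_u,y_u)$ be independent centered Gaussian pairs, with every $x_u$ and $y_u$ of variance at most $2$. For real numbers $\gamma_u$ and $z>0$,
\[
\Prb\Big[\Big|\sum_u\gamma_u(x_uy_u-\E x_uy_u)\Big|>z\Big]\le2\exp\Big(-c\min\Big\{\frac{z^2}{\sum_u\gamma_u^2},\ \frac z{\max_u|\gamma_u|}\Big\}\Big).
\]
\end{lemma}

\begin{lemma}[Donsker--Varadhan]\label{lem:DV}
For probability measures $Q,\Pi$ and a bounded measurable function $f$, we have $\E_Qf\le\KL(Q\|\Pi)+\log\E_\Pi e^f$.
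\end{lemma}

\begin{theorem}[Ding and Chen {\cite[Theorem 2]{DC}}]\label{thm:DC}
Let $Y$ be a fixed $\lambda$-flat matrix whose larger dimension is $K\ge1/\lambda$. Reveal each entry independently with probability $p\ge\min\{1,C\lambda\log(2\lambda K)\log(2K)\}$. With probability at least $1-K^{-11}$, $Y$ is the unique matrix of least nuclear norm that agrees with the revealed entries.
\end{theorem}

In \cite{DC} the condition for a $\mu$-incoherent $K'\times K'$ matrix of rank $\rho$ reads $p\ge C\mu\rho\log(\mu\rho)\log(K')/K'$. The exponent in their failure probability can be raised by increasing $C$. The form above follows by padding $Y$ with zeros to size $K'=2K$ and taking $\mu\rho=2\lambda K$. Padding preserves feasibility and nuclear norms, so uniqueness passes to the original program.

\section{Proofs of Section~\ref{sec:completion}}

We first record what injectivity gives, and deduce the theorem from Lemma~\ref{lem:universal}.

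\begin{lemma}\label{lem:rebuild}
Let $\cS\in(\R^N)^{\otimes d}$ and $W_t=V_t(\cS)$. Suppose that restriction to $G\subseteq[N]^{d-1}$ is injective on $\bigotimes_{u\ne t}W_u$ for each $t$. Then $Y_t$ has column space $W_t$. Moreover, the slice of $\cS$ with first index $a$ is the only element of $W_2\otimes\dots\otimes W_d$ that restricts to row $a$ of $Y_1$.
\end{lemma}

\begin{proof}
The rows of the mode-$t$ unfolding lie in $\bigotimes_{u\ne t}W_u$. Restricting them to $G$ therefore preserves the rank, which is $\dim W_t$. The columns of $Y_t$ lie in $W_t$, so they span it. The second statement is injectivity for $t=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\sum_ec_e=dN|G|$ and $\lambda N=2r$. Hence $\sum_e\widehat p_e\le C_d\,r\log(2r)\log n\cdot|G|$, and Lemma~\ref{lem:universal} gives the stated bound.

Define $J:\R^n\to\R^N$ by $(Jx)_a=x_{\phi(a)}/\sqrt{m_{\phi(a)}}$. This is an isometry and $\cS=J^{\otimes d}\T$, so $W_t:=V_t(\cS)=JV_t(\T)$. For $x\in V_t(\T)$ and $i=\phi(a)$,
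\[
(Jx)_a^2=x_i^2/m_i\le\ell_i\|x\|^2/m_i\le\lambda\|Jx\|^2 .
\]
Thus each $W_t$ is $\lambda$-flat. The columns of $Y_t$ lie in $W_t$. Its rows lie in the restriction of $\bigotimes_{u\ne t}W_u$ to $G$, which is $\lambda$-flat by universality. So $Y_t$ is a $\lambda$-flat matrix.

Mark each entry of each $Y_t$ independently with probability $p$. The number $K=\max\{N,|G|\}$ satisfies $K\ge n\ge1/\lambda$, $\log(2K)\le C_d\log n$ and $\log(2\lambda K)\le C_d\log(2r)$. So Theorem~\ref{thm:DC} applies. With probability at least $1-dn^{-11}\ge1-n^{-10}$, every $Y_t$ is the unique nuclear norm minimizer given its marked entries.

Let $\Omega_0\subseteq[n]^d$ be the set of positions from which at least one marked entry comes. Each entry of each $Y_t$ comes from a single position. Hence the events $e\in\Omega_0$ are independent, and their probabilities are $1-(1-p)^{c_e}\le\widehat p_e$. We may therefore couple the marks with $\Omega$ so that $\Omega_0\subseteq\Omega$.

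Step 1 of the algorithm then imposes all marked constraints, and possibly more. Further constraints shrink the feasible set and keep $Y_t$ in it. So $\widehat Y_t=Y_t$ for all $t$ on the event above. Lemma~\ref{lem:rebuild} gives $\widehat\cS=\cS$, and hence $\widehat\T=\T$.
\end{proof}

\subsection{Supporting lemmas}

Universal sets are built one mode at a time.

\begin{lemma}\label{lem:extend}
Let $G\subseteq[N]^k$ be universal. Suppose that $H\subseteq G\times[N]$ satisfies $\sum_{(g,a)\in H}M_{ga}^2\ge\lambda\|M\|_F^2$ for every $\lambda$-flat $M\in\R^{G\times[N]}$. Then $H$ is universal.
\end{lemma}

\begin{proof}
Let $W_1,\dots,W_{k+1}$ be $\lambda$-flat. Restriction to $G\times[N]$ maps their tensor product injectively onto $W\otimes W_{k+1}$, where $W\subseteq\R^G$ is $\lambda$-flat. Each $M$ in this space is a $\lambda$-flat matrix, so the hypothesis shows that restricting further to $H$ is injective. By \eqref{eq:entry}, each squared entry of $M$ is at most $\lambda^2\|M\|_F^2\le\lambda\sum_HM_{ga}^2$. So the image is $\lambda$-flat.
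\end{proof}

\begin{lemma}\label{lem:graph}
There is an absolute constant $C_0$ with the following property. Let $0<\lambda\le1$ and $N_1,N_2\ge1/\lambda$, and put
\[
R=\lambda\max\{N_1,N_2\},\qquad L=\lceil\log_2(2R)\rceil,\qquad q=\min\{1,C_0\lambda L^3\}.
\]
Let $H$ contain each element of $[N_1]\times[N_2]$ independently with probability $q$. With probability at least $1-2e^{-12L/\lambda}$, we have $|H|\le2qN_1N_2$ and
\[
\sum_{(j,k)\in H}M_{jk}^2\ \ge\ \max\Big\{\lambda,\frac q{704}\Big\}\,\|M\|_F^2\qquad\text{for all $\lambda$-flat } M\in\R^{N_1\times N_2}.
\]
\end{lemma}

We treat the entries of each magnitude $\eta$ separately, as in the restricted isometry proofs of Bourgain \cite{Bo} and of Haviv and Regev \cite{HR}. In place of a net we use the PAC-Bayesian method \cite{AC,Ol}. The step specific to flat matrices is a Gaussian encoding of $M$. For $\|M\|_F=1$ it reproduces each entry to accuracy $\eta/4$, with high probability, at an entropy cost of only $O(\lambda L^2/\eta^2)$, whatever the rank of $M$.

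\begin{proof}
The case $q=1$ is trivial, so let $q=C_0\lambda L^3<1$. Put $\beta=1/(100R^2)$ and $\tau=C_1L^2$, where $C_1$ is an absolute integer constant chosen in Step 3. For $h\in[L]$ put $\eta_h=\lambda2^{-h}$.\\

\noindent{\bf Step 1: an event that does not depend on $M$.} Fix $h\in[L]$. For $b=0,\dots,h+2$ put
\[
\alpha_b=2^b/\lambda,\qquad\tau_b=\tau\,4^{h+2-b}.
\]
Let $\theta$ be a list of pairs $(x_{b,u},y_{b,u})\in\R^{N_1}\times\R^{N_2}$, for $0\le b\le h+2$ and $u\in[\tau_b]$. Let $\Pi_h$ be the standard Gaussian measure on such lists. Define
\[
Z(\theta)=\sum_{b=0}^{h+2}\frac1{\alpha_b\tau_b}\sum_{u=1}^{\tau_b}x_{b,u}\,y_{b,u}^T,\qquad
F(\theta)=\{(j,k):|Z(\theta)_{jk}|\ge\eta_h/2\},
\]
\[
\Phi_h=\E_{\theta\sim\Pi_h}\exp\Big(\frac q2|F(\theta)|-|H\cap F(\theta)|\Big).
\]
For a fixed set $F$ we have $\E_He^{-|H\cap F|}=(1-q(1-e^{-1}))^{|F|}\le e^{-q|F|/2}$. Hence $\E_H\Phi_h\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-12L/\lambda}$ we have $\Phi_h\le Le^{12L/\lambda}$ for all $h$.

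By the Chernoff bound and $N_1N_2\ge\lambda^{-2}$, we have $\Prb[|H|>2qN_1N_2]\le e^{-qN_1N_2/3}\le e^{-12L/\lambda}$ once $C_0\ge36$. So with the probability stated in the lemma,
\begin{equation}\label{eq:event}
|H|\le2qN_1N_2\le2qR^2/\lambda^2\qquad\text{and}\qquad\log\Phi_h\le13L/\lambda\quad\text{for all } h\in[L].
\end{equation}
From now on fix an $H$ satisfying \eqref{eq:event}, and an arbitrary $\lambda$-flat $M$ with $\|M\|_F=1$.\\

\noindent{\bf Step 2: encoding $M$ at scale $h$.} Write $M=\sum_a\sigma_av_aw_a^T$ for its compact singular value decomposition. Put
\[
B_b=\{a:2^{-b-1}<\sigma_a\le2^{-b}\},\qquad M_b=\sum_{a\in B_b}\sigma_av_aw_a^T .
\]
Let $Q_h$ be the law of $\theta$ under which the pairs are independent and $(x_{b,u},y_{b,u})$ is distributed as
\[
(\zeta,\zeta')+\sum_{a\in B_b}\sqrt{\alpha_b\sigma_a}\ \xi_a\,(v_a,w_a).
\]
Here the vectors $\zeta,\zeta'$ and the scalars $\xi_a$ are independent standard Gaussians.

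The vectors $(v_a,w_a)$ are orthogonal and have squared norm $2$. So the covariance of one pair has eigenvalues $1+2\alpha_b\sigma_a$ for $a\in B_b$, and its other eigenvalues equal $1$. The relative entropy of this pair with respect to a standard Gaussian is
\[
\frac12\sum_{a\in B_b}\big(2\alpha_b\sigma_a-\log(1+2\alpha_b\sigma_a)\big)\le\alpha_b\sum_{a\in B_b}\sigma_a\le\frac{2\cdot4^b}{\lambda}\|M_b\|_F^2,
\]
where we used $\sigma_a\le2^{b+1}\sigma_a^2$ on $B_b$. Multiply by $\tau_b$ and sum over $b$. Since $\sum_b\|M_b\|_F^2\le1$,
\begin{equation}\label{eq:KL}
\KL(Q_h\|\Pi_h)\le32\tau4^h/\lambda=32\tau\lambda/\eta_h^2 .
\end{equation}

\noindent{\bf Step 3: accuracy of the encoding.} Under $Q_h$ we have $\E\,x_{b,u}y_{b,u}^T=\alpha_bM_b$, so $\E Z=\sum_{b\le h+2}M_b$. The matrix $M-\E Z$ is $\lambda$-flat and has spectral norm at most $2^{-h-3}$. By \eqref{eq:entry}, its entries are at most $\eta_h/8$ in absolute value.

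By flatness, coordinate $j$ of $x_{b,u}$ has variance
\[
1+\alpha_b\sum_{a\in B_b}\sigma_av_a(j)^2\le1+\alpha_b2^{-b}\lambda=2,
\]
and the same bound holds for $y_{b,u}$. The coefficients in $Z$ satisfy
\[
\max_b\frac1{\alpha_b\tau_b}=\frac{\eta_h}{4\tau},\qquad
\sum_{b=0}^{h+2}\frac{\tau_b}{(\alpha_b\tau_b)^2}=\frac{(h+3)\eta_h^2}{16\tau}\le\frac{L\eta_h^2}{\tau}.
\]
Lemma~\ref{lem:bernstein} with $z=\eta_h/8$ now gives, for every $(j,k)$,
\begin{equation}\label{eq:accuracy}
Q_h\big[\,|Z_{jk}-M_{jk}|>\eta_h/4\,\big]\le2e^{-c\tau/L}=2e^{-cC_1L}\le\beta .
\end{equation}
The last inequality holds for a large enough absolute $C_1$, because $L\ge\log_2(2R)\ge1$.\\

\noindent{\bf Step 4: counting entries at one scale.} Let
\[
n_h=|\{(j,k):|M_{jk}|\ge\eta_h\}|,\qquad g_h=|\{(j,k)\in H:|M_{jk}|\ge\eta_h/4\}| .
\]
By \eqref{eq:accuracy}, a position with $|M_{jk}|\ge\eta_h$ lies in $F(\theta)$ with $Q_h$-probability at least $1-\beta\ge1/2$. A position with $|M_{jk}|<\eta_h/4$ lies in $F(\theta)$ with $Q_h$-probability at most $\beta$. Therefore
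\[
\E_{Q_h}|F|\ge n_h/2,\qquad\E_{Q_h}|H\cap F|\le g_h+\beta|H| .
\]
Apply Lemma~\ref{lem:DV} to $f=\frac q2|F|-|H\cap F|$. With \eqref{eq:event} and \eqref{eq:KL} this yields
\begin{equation}\label{eq:scale}
g_h\ \ge\ \frac{qn_h}4-\beta|H|-\frac{32\tau\lambda}{\eta_h^2}-\frac{13L}\lambda .
\end{equation}

\noindent{\bf Step 5: summing over scales.} Since $\eta_L\le\lambda/(2R)$, the entries with $|M_{jk}|<\eta_L$ contribute at most $N_1N_2\eta_L^2\le1/4$ to $\|M\|_F^2$. By \eqref{eq:entry}, $|M_{jk}|\le\lambda=2\eta_1$ everywhere. So each remaining entry satisfies $\eta_h\le|M_{jk}|\le2\eta_h$ for some $h\in[L]$. It follows that $\sum_h\eta_h^2n_h\ge3/16$. Summing geometric series also gives
\[
\sum_h\eta_h^2\le\frac{\lambda^2}3,\qquad
\sum_h\eta_h^2g_h=\sum_{(j,k)\in H}\ \sum_{h:\,\eta_h\le4|M_{jk}|}\eta_h^2\le22\sum_{(j,k)\in H}M_{jk}^2 .
\]
Multiply \eqref{eq:scale} by $\eta_h^2$ and sum over $h$. As $\beta|H|\lambda^2/3\le q/150$ by \eqref{eq:event}, we obtain
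\[
22\sum_{(j,k)\in H}M_{jk}^2\ \ge\ \frac{3q}{64}-\frac q{150}-32C_1\lambda L^3-5\lambda L\ \ge\ \frac q{32},
\]
provided $C_0$ is large enough in terms of $C_1$. Taking also $C_0\ge704$ gives $q/704\ge\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:universal}]
The set $G_1=[N]$ is universal. Suppose that $G_k\subseteq[N]^k$ is universal. The constant vectors form a $\lambda$-flat subspace of $\R^N$. By universality they also form one in $\R^{G_k}$, so $|G_k|\ge1/\lambda$.

Draw $G_{k+1}\subseteq G_k\times[N]$ as in Lemma~\ref{lem:graph}, and let $L_k$ be the corresponding value of $L$. If the conclusion of that lemma holds, then $G_{k+1}$ is universal by Lemma~\ref{lem:extend}, and
\[
|G_{k+1}|\le2C_0\lambda L_k^3N|G_k|=4C_0\,rL_k^3\,|G_k| .
\]
By induction on $k\le d-1$, we get $|G_k|\le C_dn(r\log^3(2r))^{k-1}$ and $L_k\le C_d\log(2r)$. Take $G=G_{d-1}$.

Finally, $L_k\ge\log_2(4r)\ge1$, so
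\[
L_k/\lambda\ge L_k+(1/\lambda-1)\ge\log r+\log(n/r)=\log n .
\]
The total failure probability is therefore at most $2dn^{-12}\le n^{-10}$.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}

We first show that a sparse set misses a random box with noticeable probability. This is the convexity argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST} and of Erd\H{o}s \cite{Er}.

\begin{lemma}\label{lem:box}
Let $1\le s<\nu$ be integers and put $\omega=s/\nu$. Let $H\subseteq[\nu]^k$ have density at most $1-x$, where $x\in[0,1]$ and $x^{(2s)^{k-1}}\ge2\omega$. If $A_1,\dots,A_k$ are independent uniform $s$-subsets of $[\nu]$, then
\[
\Prb\big[H\cap(A_1\times\dots\times A_k)=\emptyset\big]\ge x^{(2s)^k}.
\]
\end{lemma}

\begin{proof}
A uniform $s$-subset lies inside a given set of density $y$ with probability
\[
\prod_{u=0}^{s-1}\frac{(y\nu-u)_+}{\nu-u}\ \ge\ \psi(y):=\Big(\frac{(y-\omega)_+}{1-\omega}\Big)^s .
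\]
The function $\psi$ is convex. For $2\omega\le y\le1$ we have $\psi(y)\ge y^{2s}$, because
\[
y-\omega-(1-\omega)y^2=(1-y)\big(y-\omega(1+y)\big)\ge0 .
\]
Let $i_1,\dots,i_k$ be independent uniform points of $[\nu]$. Let $x_j$ be the probability that $A_1\times\dots\times A_j\times\{i_{j+1}\}\times\dots\times\{i_k\}$ misses $H$, so that $x_0\ge x$.

Condition on $A_1,\dots,A_{j-1}$ and $i_{j+1},\dots,i_k$. The values of the $j$th coordinate for which the box misses $H$ form a set of some density $y$, and $\E y=x_{j-1}$. Jensen's inequality gives $x_j\ge\E\psi(y)\ge\psi(x_{j-1})$. If $j\le k$ and $x_{j-1}\ge x^{(2s)^{j-1}}$, then $x_{j-1}\ge2\omega$, and so $x_j\ge x^{(2s)^j}$. Induction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $s=n/r\ge2$ and $\nu=\lfloor n/d\rfloor\ge n/(2d)$. Then $\omega=s/\nu$ satisfies $2\omega\le4d/r\le r^{-1/2}$. Let
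\[
\rho=\min\Big\{\frac12,\ \frac{\log(1/\delta)}{8(2s)^{d-1}}\Big\}.
\]
Replace $\Omega$ by its closure under permutations of the $d$ indices. This multiplies its size by at most $d!$ and can only help the decoder, which may keep the original set as well. Since $\rho\nu^d\ge c_d\min\{n^d,nr^{d-1}\log(1/\delta)\}$, it suffices to derive a contradiction from $\E|\Omega|\le\rho\nu^d/2$.\\

\noindent{\bf A box that is missed.} Fix disjoint sets $I_1,\dots,I_d\subseteq[n]$ of size $\nu$. Independently of each other and of $\Omega$, choose a uniform $i\in I_1$ and uniform $s$-subsets $A_t\subseteq I_t$ for $2\le t\le d$. The set
\[
H=\{f\in I_2\times\dots\times I_d:(i,f)\in\Omega\}
\]
has expected density at most $\rho/2$. So its density is at most $\rho$ with probability at least $1/2$.

Take $x=1-\rho\ge e^{-2\rho}$. Since $\log(1/\delta)\le\log(rs)\le s\log r$,
\[
x^{(2s)^{d-2}}\ge\exp\Big(-\frac{\log(1/\delta)}{8s}\Big)\ge r^{-1/8}\ge2\omega,
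\qquad x^{(2s)^{d-1}}\ge\delta^{1/4}.
\]
By Lemma~\ref{lem:box} with $k=d-1$, the set $\Omega$ misses the box $\{i\}\times A_2\times\dots\times A_d$ with probability at least $\delta^{1/4}/2$. It then also misses every permutation of the box.\\

\noindent{\bf Two tensors that differ only on the box.} We attach to each box two distinct tensors $\T^+,\T^-$ of the class.

For general $d$ we use block diagonal tensors, as in \cite{KS}. Let $A_1$ be an $s$-set containing $i$. For each $t$, extend $A_t$ to a partition of $[n]$ into $r$ sets of size $s$. Let the columns of $U^{(t)}$ be their normalized indicator vectors, with $A_t$ first. This defines $\T^+$. Negating entry $i$ of the first column of $U^{(1)}$ defines $\T^-$. The two tensors differ exactly on the box.

For the symmetric statement with $d=3$, let $B$ be $A_3$ with one element removed, and put
\[
a=\mathbf 1_{A_2}/\sqrt s,\qquad b^\pm=(\mathbf 1_B\pm e_i)/\sqrt s .
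\]
The first two factors of $\T^\pm$ are $(a+b^\pm)/\sqrt2$ and $(a-b^\pm)/\sqrt2$. The other $r-2$ factors are the normalized indicators of a partition of the remaining $n-2s$ coordinates into $s$-sets. The factors are orthonormal, and every squared row norm is $1/s=r/n$. By \eqref{eq:gadget}, $\T^+$ and $\T^-$ differ exactly at the permutations of $\{i\}\times A_2\times B$. This is a nonempty subset of the box.\\

\noindent{\bf Conclusion.} Give the scheme $\T^+$ or $\T^-$ according to an independent fair coin. When $\Omega$ misses the box, the observations do not depend on the coin, so the decoder errs with conditional probability at least $1/2$. Its overall error probability is thus at least $\delta^{1/4}/4$, which exceeds $\delta$ for $\delta\le1/8$. The random tensor is independent of $\Omega$. Hence the error probability exceeds $\delta$ for some fixed tensor in the class, which is a contradiction.
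\end{proof}

\end{document}
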